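# Disturbance-Agnostic Safe Switching up to the Critical Dwell Time: Typical Feedback Libraries for Smooth Multi-Input Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can execute a plan by switching among feedback-stabilized movement primitives, provided that the switches are slow enough on average. Veer and Poulakakis showed that a Lyapunov bound on the average dwell time, computed without disturbances, remains valid under small ones. We prove that, for almost every library of feedback laws, the same is true of the *best possible* bound: the critical average dwell times with and without small disturbances coincide. The result concerns smooth continuous-time control-affine plants with at least three inputs, or mechanical plants with at least two. The safe set must lie in the basins of the primitives, and a controllability rank condition, automatic under full actuation, must hold there. The plant is fixed, only the feedback laws vary, and the disturbances may act in unactuated directions. The exceptional libraries form a meagre set of probability zero and codimension at least one. An example shows that one-parameter families cannot always avoid them.

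## I. Introduction

A robot that shares its workspace with people and objects is subject to forces for which its designer has no model. It must also change its behavior as the task evolves. A common response is to equip it with a library of controllers and let a supervisor choose among them. The designer must then decide how often the supervisor may switch, and would like to do so using only the undisturbed model.

In dynamical terms, each controller creates an attractor, such as a posture or a limit cycle, which serves as a movement primitive [3], [4]. The attractors are distinct, so a robot that keeps switching need not settle anywhere. Safety means that its state stays in a region from which every primitive can recover.

Much work has addressed the safe composition of primitives. Funnel constructions [4], [5] restrict the states at which a switch may occur, and their robust version [6] uses a model of the uncertainty. Average dwell time [7] restricts the timing instead, and has been applied to systems with distinct equilibria in [2], [18]. The starting point of this paper is the theorem of Veer and Poulakakis [1]. They compute a dwell-time bound from Lyapunov functions of the undisturbed primitives and prove that it tolerates all sufficiently small disturbances. The robustness comes from strict inequalities in the certificate, so the theorem says nothing about faster switching that is safe but not certified in this way. Converse theorems do not fill this gap. Those for average dwell time [8] concern a common equilibrium, and those for robust barrier certificates [9], [10] take robust safety as a hypothesis.

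Whether undisturbed reachability determines disturbed reachability has also been studied qualitatively. Colonius and Kliemann [11] obtain such a conclusion under an inner-pair condition, by which enlarging the set of controls places old trajectories in the interior of the new reachable sets. Shortening the dwell time need not have this effect, as Section IV shows. Davydov [12] proved structural stability of generic control systems on compact orientable surfaces. Bonatti and Crovisier [13] proved a connecting lemma for pseudo-orbits of diffeomorphisms in the $C^1$ topology. These genericity results perturb the dynamics in all directions, whereas the designer of a robot can change only its feedback.

In this paper we show that the disturbance-agnostic principle of [1] typically holds all the way to the critical dwell time, with no certificate and no change in the chatter bound (Theorem 1 and Corollary 1). The result holds in the $C^\infty$ topology for multi-input plants satisfying Assumption 1, under recovery and rank conditions on the primitives. We also show that exceptions exist (Proposition 1). We work in continuous time without impacts, so the stride-to-stride model of [1] is not covered. Two ideas in the proof are adapted from elsewhere: generic corank one of singular trajectories [14], and the splicing argument behind Mather's graph theorem [15].

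## II. Overview: Trading Disturbances for Tempo

We use the two-level architecture of [1], in which a supervisor selects a primitive and a feedback loop executes it. Suppose that the undisturbed robot is safe at average dwell time $\tau_0$, and that the supervisor is given a slightly larger value $\tau$. Every permitted plan would then remain safe if parts of it were played slightly faster or slower. A disturbed motion is therefore harmless if it ends at a state that such a change of tempo could also reach. The change of tempo is used only in the proof, and the supervisor does not implement it.

This reasoning fails on trajectories that stay forever on the boundary of the reachable set, because tempo cannot move them outward. We treat them in three steps. First, for a typical library, tempo moves such a trajectory in all directions but one. Second, the missing direction has a well-defined outward side, which depends continuously on the state for each active primitive. A single small correction of the feedback therefore pushes all boundary trajectories inward and makes the library robust. Third, a non-robust library is isolated among non-robust libraries of the same kind along the direction of its correction. Hence almost every library needs no correction at all.

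## III. Safe Switching under Disturbances

### A. Libraries of Motion Primitives

Consider the plant
$$\dot x=F(x)+G(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
where $F$ and $G$ are smooth and the columns $G_1,\dots,G_m$ of $G$ are everywhere independent.

**Assumption 1.** One of the following holds:

- (a) $m\ge3$;
- (b) $m=2$ and $\{x: F(x)\in\operatorname{im}G(x)\}$ lies in a smooth hypersurface;
- (c) $m=n=2$.

Let $\mathcal P$ be a finite set of modes. A *library* is a tuple of feedback laws $\Gamma=(\Gamma_p)_{p\in\mathcal P}$ in $\mathcal U:=C^\infty(\mathbb R^n,\mathbb R^m)^{\mathcal P}$. This space carries the topology of uniform convergence of all derivatives on compact sets. We write $f_p:=F+G\Gamma_p$. In applications, $f_p$ has a compact asymptotically stable set $\mathcal A_p$ with basin of attraction $\mathcal B_p$.

The *rank condition* holds at $x$ if
$$\operatorname{span}\{\operatorname{ad}_{f_p}^jG_i(x): j\ge0,\ 1\le i\le m\}=\mathbb R^n\quad\text{for all }p\in\mathcal P.\tag{2}$$
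This is the usual test for controllability of the linearization of (1) along the motions of $f_p$.

### B. Conditions for Safe Switching

The supervisor produces a right-continuous, piecewise constant signal $\sigma$ with values in $\mathcal P$. The state obeys
$$\dot x=f_{\sigma(t)}(x)+d(t),\qquad |d(t)|\le\delta,\tag{3}$$
where $d$ is measurable. Let $N_\sigma(s,t]$ be the number of switches in $(s,t]$. Fix a chatter bound $N_0\ge1$.

**Definition 1** ([7]). A signal belongs to $\Sigma(\tau)$ if $N_\sigma(s,t]\le N_0+(t-s)/\tau$ for all $s\le t$ in its domain.

Let $\mathcal R_\delta(X,\tau)$ be the set of states visited by solutions of (3) that start in $X$ and have $\sigma\in\Sigma(\tau)$.

**Definition 2.** Let $X_0$ be a compact initial set and $\mathcal S$ an open safe set. A value $\tau>0$ is *nominally safe* if $\mathcal R_0(\Omega,\tau)$ lies in a compact subset of $\mathcal S$ for some neighborhood $\Omega$ of $X_0$. It is *robustly safe* if the same holds for $\mathcal R_\delta(\Omega,\tau)$ with some $\delta>0$. The infima of these values are the *critical dwell times* $\tau_{\rm nom}\le\tau_{\rm rob}$, with $\inf\emptyset=\infty$.

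**Remark 1.** Let $f_p(x,d)$ be any continuous model of the disturbed dynamics, with $d$ in a normed space and $f_p(x,0)=f_p(x)$. On a compact set of states it has the form (3) once $\|d\|$ is small. Robust safety is thus agnostic to how the disturbance enters.

### C. Typical Libraries

**Definition 3.** A subset of $\mathcal U$ is *thin* if it is covered by countably many closed sets $\mathcal N_j$ with the following property. For each $j$ there is a finite-dimensional space $E_j$ of polynomial libraries such that, for every $\Gamma\in\mathcal U$, the set $\mathcal N_j\cap(\Gamma+E_j)$ has Hausdorff dimension at most $\dim E_j-1$.

This is what we mean by codimension at least one. Thin sets are meagre, and they are shy in the sense of [16]. They also have probability zero in a concrete sense. Add to any given library a random power series that converges in $\mathcal U$, with independent coefficients that all have densities. By Fubini's theorem, the result almost surely avoids any given thin set.

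### D. Conditions for Safe Switching: The Case of Disturbances

**Theorem 1.** *Let (1) satisfy Assumption 1, and fix $\mathcal P$ and $N_0\ge1$. There is a thin set $\mathcal N\subset\mathcal U$ such that every $\Gamma\notin\mathcal N$ has the following property. Let $\Omega\subset\mathbb R^n$ be open, let $\tau_0>0$, and let $C$ be the closure of $\mathcal R_0(\Omega,\tau_0)$. Assume that*

- *(i) $C$ is compact;*
- *(ii) for each $p$, every solution of $\dot x=f_p(x)$ starting in $C$ meets $\Omega$;*
- *(iii) the rank condition (2) holds on $C$.*

*Then, for every $\tau>\tau_0$, every compact $X\subset\Omega$ and every open $V\supset C$, there is $\delta>0$ such that $\mathcal R_\delta(X,\tau)\subset V$.*

The proof is given in the appendix. The set $\mathcal N$ does not depend on $\Omega,\tau_0,\tau,X$ or $V$.

**Corollary 1.** *In the setting of Theorem 1, let $\Gamma\notin\mathcal N$. Suppose that $X_0$ contains the attractors $\mathcal A_p$, that $\mathcal S\subset\bigcap_p\mathcal B_p$, and that (2) holds on $\mathcal S$. Then*
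$$\tau_{\rm rob}=\tau_{\rm nom}.$$
*Moreover, for all but countably many $\tau>\tau_{\rm nom}$,*
$$\bigcap_{\Omega}\bigcap_{\delta>0}\overline{\mathcal R_\delta(\Omega,\tau)}=\bigcap_\Omega\overline{\mathcal R_0(\Omega,\tau)},\tag{4}$$
*where $\Omega$ ranges over the neighborhoods of $X_0$.*

*Proof.* If $\tau_0$ is nominally safe, then (i)–(iii) hold for every sufficiently small open $\Omega\supset X_0$. Take for $X$ a compact neighborhood of $X_0$, and take $V$ relatively compact in $\mathcal S$. Theorem 1 shows that every $\tau>\tau_0$ is robustly safe.

Let $Q(\tau)$ be the right side of (4). By Theorem 1, the left side lies between $Q(\tau)$ and $Q(\tau_0)$ whenever $\tau_{\rm nom}<\tau_0<\tau$. The functions $\tau\mapsto\operatorname{dist}(x,Q(\tau))$, $x\in\mathbb Q^n$, are monotone. Outside a countable set they are all continuous, and there (4) follows. ∎

## IV. Application to Robots, and a Fragile Library

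### A. Mechanical Systems

Consider $D(q)\ddot q+b(q,\dot q)=B(q)u$, with $D$ positive definite and $B$ of full column rank $m\ge2$. Here $F(x)\in\operatorname{im}G(x)$ forces $\dot q=0$, so Assumption 1 holds.

If the robot is fully actuated, the fields $G_i$ span the velocity directions, and the brackets $[f_p,G_i]$ project onto the configuration directions. Thus (2) holds for every library. Consequently, for every fully actuated robot with at least two joints, almost every library satisfies $\tau_{\rm rob}=\tau_{\rm nom}$ for all compact initial sets containing the attractors and all open safe sets within the common basin. For an underactuated robot, (2) must be checked on $\mathcal S$.

### B. Exceptions Cannot Be Avoided

**Proposition 1.** *For the plant $\dot x=u$ on $\mathbb R^2$, there are sets $X_0,\mathcal S$ and a path of two-primitive libraries with the following property. Every continuous path that is uniformly $C^1$-close to it on a fixed disc contains a library with $\mathcal A_p\subset X_0$, $\mathcal S\subset\mathcal B_1\cap\mathcal B_2$, and*
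$$\tau_{\rm nom}=0,\qquad\tau_{\rm rob}\ge3.$$

*Proof.* Use polar coordinates $(r,\phi)$, and set $X_0=\{r\le20\}$ and $\mathcal S=\{r<200\}$. Choose a smooth $g_0$ with $|g_0|\le\frac12$, equal to $-\frac12$ on $[80,120]$ and to $\frac12$ outside $[50,150]$. For $s\in[0,1]$ put $g_s=(1-s)g_0+s/2$. For $r\ge9$ define $f_1,f_2$ by
$$\dot\phi=1,\qquad\dot r=g_s(r)-1\pm\tfrac\pi2\sin\phi .$$
The function $\rho_p=r\pm\frac\pi2\cos\phi$ satisfies $\dot\rho_p\le-\frac12$ along $f_p$. Extend it inward so that its only critical point is a nondegenerate minimum $x_p^*$, with $x_1^*\ne x_2^*$. Extend $f_p$ by interpolating with $-\nabla\rho_p$. Then $x_p^*$ is exponentially stable and attracts $\mathcal S$. These properties persist under perturbations that are $C^1$-small on $\{r\le300\}$.

For a nearby path, write the two fields on $10\le r\le300$ as $dr/d\phi=R_p$. Solutions of $dr/d\phi=\max(R_1,R_2)$ switch on two curves near the horizontal axis, at time intervals longer than $3$. Let $P_s$ be their return map to $\phi=0$, for $r\in[20,250]$.

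The radius changes by less than $10$ per revolution. Hence $P_s(r)>r$ outside $(40,160)$, $P_0(100)<100$, and $P_1(r)>r$ everywhere. Let $s^*$ be the largest $s$ for which $P_s(r)\le r$ somewhere. Then $P_{s^*}(r)\ge r$ for all $r$, with equality at some $r^*\in(40,160)$.

By comparison, the closed curve through $r^*$ bounds a region that is invariant under every signal. This region is a compact neighborhood of $X_0$ in $\mathcal S$, so $\tau_{\rm nom}=0$.

Now add an outward radial disturbance of any small size, and switch on the same two curves. The radius gains at least a fixed amount per revolution, so the state leaves $\mathcal S$ under a signal in $\Sigma(3)$. ∎

## V. Conclusion

For the multi-input plants of Assumption 1, and under the recovery and rank conditions, almost every library has the same critical dwell time with and without small disturbances. Any sound analysis of the undisturbed system, however tight, therefore gives the supervisor a disturbance-agnostic constraint after an arbitrarily small increase of the dwell time. As in [1], the tolerated disturbance level is shown to be positive but is not computed. The argument does not treat single-input plants, impacts, or switching restricted to stride boundaries.

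## Appendix

A *trajectory* is a pair $\gamma=(x,\sigma)$ solving (3) with $d=0$. Signals converge if they converge in measure on bounded intervals. Trajectories converge if, in addition, their states converge locally uniformly.

We first record facts about signals and state two genericity claims. We then prove four lemmas and Theorem 1. The claims are proved last.

### A. Credit and Checkpoints

Following the timer description of average dwell time [17], define the *credit* of a signal by
$$\theta_\nu(t):=\inf_{s\le t}\{N_0+(t-s)/\nu-N_\sigma(s,t]\}.$$
It drops by one at each switch. Otherwise it grows at rate $1/\nu$ until it saturates at $N_0$. We have $\sigma\in\Sigma(\nu)$ exactly when $\theta_\nu\ge0$.

Call $t$ a *$\nu$-checkpoint* if $\theta_\nu(t)=N_0$, that is, if $N_\sigma(s,t]\le(t-s)/\nu$ for all $s\le t$. It is then a checkpoint for all smaller $\nu$ as well.

**(S1)** The set $\Sigma(\tau)$ is compact. This follows from Helly's theorem and the lower semicontinuity of switch counts on open intervals.

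**(S2)** Let $\sigma,\sigma'\in\Sigma(\tau)$ satisfy $\sigma(0)=\sigma'(0)$ and $\theta_\tau(0)\ge\theta'_\tau(0)$. Then the past of $\sigma$ followed by the future of $\sigma'$ is in $\Sigma(\tau)$. To see this, add the bounds $N_\sigma(s,0]\le N_0-s/\tau-\theta_\tau(0)$ and $N_{\sigma'}(0,t]\le\theta'_\tau(0)+t/\tau$.

**(S3)** Let $\nu<\tau$ and $\sigma\in\Sigma(\tau)$. Being a $\nu$-checkpoint depends only on a bounded stretch of the past, since the defining inequality is automatic for large $t-s$. Moreover, there are $L,h>0$, depending only on $N_0,\nu,\tau$, such that every interval of length $L$ contains an *anchor*: a time $t\in h\mathbb Z$ for which $[t-h,t+h]$ consists of $\nu$-checkpoints.

Indeed, within an interval of length $L$, the credit is unsaturated for a time at most $\nu(2N_0+L/\tau)$. For large $L$ the remaining time is at least $1$, and it forms at most $N_0+L/\tau+1$ intervals.

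If $t$ is an anchor of every $\sigma_k$ and $\sigma_k\to\sigma$, then $t$ is a $\nu$-checkpoint of $\sigma$, and $\sigma_k(t)=\sigma(t)$ for large $k$.

### B. Regular Libraries

A *$p$-arc* is a solution of $\dot x=f_p(x)$ on a compact interval of positive length. The switches of a trajectory divide it into arcs, and the states at which they occur are its *switching points*.

A *multiplier* of a trajectory is a solution of
$$\dot\lambda=-Df_\sigma(x)^{\top}\lambda,\qquad\langle\lambda,f_\sigma(x)\rangle\equiv0 .$$
The *corank* is the dimension of the space of multipliers. Equivalently, it is the codimension of the span of the velocities of all arcs, transported to one time by the linearized flow.

A finite family of arcs is *tame* if (2) holds along it and, for each $p$, the union of its $p$-arcs contains no equilibrium or closed orbit of $f_p$. In a tame family, an arc is determined by its mode and its endpoints.

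A *network of codimension $c\ge1$* is a nonempty tame family with the following structure.

- Its *ports* are the pairs $(x,p)$ such that $x$ is an endpoint of a $p$-arc.
- Ports joined by chains of arcs, regardless of direction, form a *track*. Each track has at least two ports.
- The ports are also partitioned into *junctions*. Each junction consists of at least two ports with the same $x$.
- Each junction carries a subspace $U\subset\mathbb R^n$ of codimension $c$ that contains $f_p(x)$ for all its ports. The linearized flow along each arc maps the subspace at its start onto the subspace at its end.

**Claim 1.** *Outside a thin set of libraries, no finite tame trajectory with at least $3n+2$ distinct switching points satisfies either of the following:*

- *(a) its corank is at least two;*
- *(b) its corank is at least one, and all but at most $n-1$ of its arcs have rational duration.*

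**Claim 2.** *Outside a thin set of libraries, every network has codimension one and has exactly two ports in each track and in each junction.*

Call a library *regular* if it has both properties. Through Lemma 4, fix a regular $\Gamma$, together with $\Omega$ and $\tau_0$ satisfying (i)–(iii).

### C. Boundary Trajectories

A *block* is a signal in $\Sigma(\tau_0)$ on a compact interval whose right endpoint is a $\tau_0$-checkpoint. Blocks with matching modes concatenate to a block.

Let $K_p$ be the set of states reached from $\Omega$ by blocks ending in mode $p$, including blocks of length zero. It is open, and $\Omega\subset K_p\subset C$. The flow of a block from mode $p$ to mode $q$ maps $K_p$ into $K_q$ and $\overline{K_p}$ into $\overline{K_q}$, without leaving $C$. We write $x(t)\in K$ for $x(t)\in K_{\sigma(t)}$.

A *boundary trajectory* is a trajectory on $\mathbb R$, with signal in $\Sigma(\tau)$ for some $\tau>\tau_0$, such that $x(t)\in\partial K$ at every $\tau_0$-checkpoint. By invariance, it suffices that $x(t)\in\overline K$ at some checkpoints tending to $-\infty$ and $x(t)\notin K$ at some checkpoints tending to $+\infty$. With (S1) and (S3), this gives the following facts.

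**(B1)** A trajectory with signal in $\Sigma(\tau)$, $\tau>\tau_0$, is a boundary trajectory if it agrees with one near $-\infty$ and with one near $+\infty$.

**(B2)** The boundary trajectories with signals in $\Sigma(\tau)$ form a compact, shift-invariant set $\mathcal E(\tau)$.

**(B3)** Boundary trajectories lie in $C\setminus\Omega$. By (ii) and compactness, arcs in $C\setminus\Omega$ have uniformly bounded duration. By (ii) and (iii), every finite family of them is tame.

We next formalize changes of tempo. Let $\nu>\tau_0$. Call a trajectory on $[a,b]$ a *$\nu$-piece* if its signal is in $\Sigma(\nu)$ and $b$ is a $\nu$-checkpoint. For a step function $w$, let $E(w)=y(b)$, where
$$\dot y=(1+w(t))f_{\sigma(t)}(y),\qquad y(a)=x(a).\tag{5}$$
If $\|w\|_\infty<1-\tau_0/\nu$, reparametrizing time turns $y$ into a $\nu'$-piece with $\nu'>\tau_0$. In particular its signal is a block. When $w$ ranges over the functions constant on each arc, the image of $DE(0)$ is the span of the transported velocities.

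**(B4)** A $\nu$-piece with $x(a)\in\overline K$ and $x(b)\notin K$ lies in $C\setminus\Omega$ and has corank at least one.

Indeed, a visit to $\Omega$ would put $x(b)$ in $K$. If $DE(0)$ were onto, the implicit function theorem would give a block steering a point of $K$ near $x(a)$ exactly to $x(b)$.

**Lemma 1.** *Every boundary trajectory has corank exactly one.*

*Proof.* Applying (B4) on increasing intervals shows that the corank is at least one. Suppose that $\gamma\in\mathcal E(\tau)$ has corank at least two. By Claim 1(a) it has finitely many distinct switching points, and hence finitely many distinct arcs. Let $t_{\min}$ be their least duration. Choose $\nu\in(\tau_0,\tau)$ and a positive integer $Q$ with $1/Q\le t_{\min}(1/\nu-1/\tau)$.

*A finite graph.* Just before and just after each switch, record the triple $(x,p,\lfloor Q\theta_\tau\rfloor/Q)$. Then $\gamma$ is a walk on a finite directed graph, alternating between arc edges and switch edges. Keep the vertices and edges that it uses at arbitrarily large times. They form a strongly connected graph. Add a *discard edge* from $(x,p,\theta)$ to $(x,p,\theta')$ whenever both are vertices and $\theta'<\theta$.

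The recorded credit lies in $[0,N_0]$. It increases by at most $t/\nu$ along an arc of duration $t$, drops by one along a switch edge, and decreases along a discard edge. Any finite walk can be extended to a closed walk and inserted into $\gamma$. By these bounds, the resulting signal is in $\Sigma(\nu)$. By (B1), the result is a boundary trajectory. Hence the transported velocities of every finite walk span a space of dimension at most $n-1$. Let $r$ be the largest such dimension, attained by a walk $\omega$.

*A network.* At any vertex, take a walk that contains $\omega$ and ends there, and a walk that contains $\omega$ and starts there. Their concatenation still has span of dimension $r$, so their spans at the vertex coincide. This common subspace $U$ is therefore independent of both choices.

Extending a walk by one edge shows that $U$ is transported along arc edges, contains their velocities, and is unchanged along switch and discard edges. Because of the discard edges, $U$ depends only on the port $(x,p)$. Take as junctions the classes of ports joined by switch edges. We obtain a network of codimension $n-r$.

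By Claim 2, $r=n-1$, and each track and each junction has two ports. By tameness each track consists of a single arc, so each port is an endpoint of exactly one arc. Each arc then has only one possible successor. Thus every walk, including $\omega$, traverses a piece of $\gamma$. The velocities of $\gamma$ therefore span at least $n-1$ dimensions, a contradiction. ∎

From now on fix $\tau>\nu>\tau_0$, write $\mathcal E=\mathcal E(\tau)$, and take $L,h$ from (S3).

**Lemma 2.** *There is $T>0$ with the following property. Let $\gamma\in\mathcal E$, and let $a,b$ be $\nu$-checkpoints with $b-a\ge T$. Then $\gamma$ has a nonzero multiplier $\lambda$ such that, for every $\alpha>0$, there is $\rho>0$ for which the following holds. If $(x',\sigma')$ is a $\nu$-piece on $[a,b]$ with*
$$x'(a)\in K,\qquad |x'(a)-x(a)|+\operatorname{meas}\{\sigma'\ne\sigma\}<\rho,$$
*then*
$$x'(b)+z\in K\quad\text{whenever }|z|<\rho\text{ and }\langle\lambda(b),z\rangle\le-\alpha|z|.\tag{6}$$

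*Proof.* For large $T$, every restriction of an element of $\mathcal E$ to an interval of length at least $T$ has corank one. Otherwise, (B2) would give a limit with two independent multipliers on $\mathbb R$, contrary to Lemma 1. By (B3), we may also assume that each such restriction has more than $|\mathcal P|(3n+1)^2+n+1$ arcs.

Take a multiplier with $|\lambda(b)|=1$. Choose $n-1$ arcs in $[a,b]$ whose transported velocities span $\lambda(b)^\perp$. In (5), let $w$ be constant on each arc of $\gamma$, and write $w=(w_1,w_2)$, where $w_1$ corresponds to the chosen arcs.

Use the same step functions to define the endpoint map $E'$ of a nearby piece $(x',\sigma')$. This map depends continuously on the piece in the $C^1$ topology. For $y\in\lambda(b)^\perp$ and $w_2$ in fixed small balls, the implicit function theorem determines $w_1$ so that
$$E'(w_1,w_2)=x'(b)+y+H'(y,w_2)\lambda(b).$$
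Take the balls so small that $\|w\|_\infty<1-\tau_0/\nu$. The scalar $H'$ and its derivatives depend continuously on all the data, and $H'(0,0)=0$. For $\gamma$ itself, write $H$ in place of $H'$. Then $\partial_yH(0,0)=0$.

Suppose that $H(0,\cdot)\equiv0$. Then every small $w_2$ gives a piece from $x(a)$ to $x(b)$. By (B4), it is tame and has corank at least one. Choose $w_2$ so that the corresponding durations are rational and pairwise distinct. An arc is determined by its mode and endpoints, so this piece has at least $3n+2$ distinct switching points. This contradicts Claim 1(b).

Hence $H(0,w_2^*)\ne0$ for some $w_2^*$. Choose the sign of $\lambda$ to make this value negative. Given $\alpha$, for small $\rho$ all the pieces in the statement satisfy
$$H'(y,0)\ge-\alpha|y|,\qquad H'(y,w_2^*)\le-\rho\qquad\text{for }|y|<\rho .$$
Write $z$ in (6) as $y+\zeta\lambda(b)$. Then $-\rho<\zeta\le-\alpha|y|$. By the intermediate value theorem, $H'(y,sw_2^*)=\zeta$ for some $s\in[0,1]$. Thus a block steers $x'(a)\in K$ to $x'(b)+z$. ∎

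We call an interval $[a,b]$ as in Lemma 2 a *window*.

**Lemma 3.** *For each $\gamma\in\mathcal E$, the multipliers that satisfy Lemma 2, over all windows, are positive multiples of a single $\lambda_\gamma$ with $|\lambda_\gamma(0)|=1$. There are continuous maps $\psi_p:\mathbb R^n\to\mathbb R^n$ such that*
$$\lambda_\gamma(t)/|\lambda_\gamma(t)|=\psi_{\sigma(t)}(x(t))\qquad\text{for all }\gamma\in\mathcal E,\ t\in\mathbb R .$$

*Proof.* *Step 1: the sign.* Let $\lambda$ belong to the window $[a,b]$, and let $t$ be a $\nu$-checkpoint. Consider a curve $\xi(\epsilon)=x(t)+\epsilon z+o(\epsilon)$. For small $\epsilon>0$:

- (a) if $t\ge b$ and $\langle\lambda(t),z\rangle<0$, then $\xi(\epsilon)\in K$;
- (b) if $t\le a$ and $\langle\lambda(t),z\rangle>0$, then $\xi(\epsilon)\notin K$.

Blocks preserve $K$, and the linearized flow preserves the pairing with $\lambda$. It therefore suffices to prove (a) for $t=b$ and (b) for $t=a$.

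For (a), fix a small $\epsilon$ and apply (6) with $\sigma'=\sigma$ and with $x'(a)\in K$ sufficiently close to $x(a)$.

For (b), suppose $\xi(\epsilon)\in K$, and take $\sigma'=\sigma$ and $x'(a)=\xi(\epsilon)$. The vector $x(b)-x'(b)$ has norm $O(\epsilon)$, and its pairing with $\lambda(b)$ is $-\epsilon\langle\lambda(a),z\rangle+o(\epsilon)$. For small $\epsilon$, (6) gives $x(b)\in K$, which is false.

If one window precedes another, (a) and (b) prevent their multipliers from having opposite signs. Any two windows precede a third. This defines $\lambda_\gamma$, and (a) and (b) hold for it at every $\nu$-checkpoint.

*Step 2: continuity.* Let $\gamma_k\to\gamma$ in $\mathcal E$. After passing to a subsequence, $\lambda_{\gamma_k}\to\pm\lambda_\gamma$, and the $\gamma_k$ have common anchors $a,b$ with $b-a\ge T$.

Apply (6) for $\gamma$ to pieces with signal $\sigma_k$ that start in $K$ close to $x_k(a)$. For large $k$ and small $\epsilon$, this gives $x_k(b)-\epsilon\lambda_\gamma(b)\in K$. By (b) for $\gamma_k$, we get $\langle\lambda_{\gamma_k}(b),\lambda_\gamma(b)\rangle\ge0$. The limit is therefore $+\lambda_\gamma$.

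*Step 3: dependence on state and mode only.* Let $\gamma_k,\gamma_k'\in\mathcal E$ have mode $p$ at time $0$, and suppose that $x_k(0)$ and $x_k'(0)$ have the same limit. Pass to a subsequence, and exchange the two sequences if necessary. We may then assume that $\gamma_k\to\gamma$, that $\gamma_k'\to\gamma'$, and that $\gamma_k$ has at least as much credit $\theta_\tau(0)$ as $\gamma'_k$.

By (S2) and (S1), the past of $\gamma$ followed by the future of $\gamma'$ has its signal in $\Sigma(\tau)$. By (B1), it is an element $\gamma''$ of $\mathcal E$. It shares an early window with $\gamma$ and a late window with $\gamma'$. Hence $\lambda_\gamma(0)=\lambda_{\gamma''}(0)=\lambda_{\gamma'}(0)$.

Together with Step 2, this shows that the closure of
$$\{(x(0),\lambda_\gamma(0)):\gamma\in\mathcal E,\ \sigma(0)=p\}$$
is the graph of a function. The graph is compact, so the function is continuous. Extend it to $\psi_p$ by Tietze's theorem, and use shift invariance. ∎

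**Lemma 4.** *Let $X\subset\Omega$ be compact, and let $V\supset C$ be open and bounded. There are a polynomial library $v$ with rational coefficients and rational numbers $\beta,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, the library $\Gamma+\epsilon v$ satisfies $\mathcal R_{\beta\epsilon}(X,\tau)\subset V$.*

*Proof.* Put $v^0_p=-G^\top\psi_p$. Along $\gamma\in\mathcal E$,
$$\langle\lambda_\gamma,Gv^0_\sigma\rangle=-|G^\top\lambda_\gamma|^2/|\lambda_\gamma| .$$
By (2), $G^\top\lambda_\gamma$ does not vanish identically on any interval. By compactness of $\mathcal E$ and continuity of $\lambda_\gamma$, there are rational $\alpha_0,\beta>0$ such that
$$\int_0^b\langle\lambda_\gamma,Gv^0_\sigma+e(t)\rangle\,dt\le-\alpha_0\tag{7}$$
for all $\gamma\in\mathcal E$, all $b\in[T,T+L]$ and all measurable $e$ with $|e|\le2\beta$.

Choose $v$ with $|G(v_p-v_p^0)|\le\beta$ on $\overline V$. It suffices to show that, for small $\epsilon$, the solutions of
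$$\dot y=f_\sigma(y)+\epsilon\big(G(y)v^0_\sigma(y)+e(t)\big),\qquad y(0)\in X,\quad\sigma\in\Sigma(\tau),\quad|e|\le2\beta,$$
remain in $V$.

For each signal, let $t_0=0$ and choose anchors $t_1<t_2<\cdots$ with $T\le t_{i+1}-t_i\le T+L$. Call the index $i$ *good* if $y(t_i)\in K$, and *bad* otherwise. The index $0$ is good.

We show that there is $M$ such that, for all small $\epsilon$, each good index is followed by another within $M$ steps. This proves the lemma. Indeed, by Gronwall's inequality, between consecutive good indices $y$ stays within $O(\epsilon)$ of an undisturbed solution that starts in $K$, and that solution lies in $C$.

Suppose that there is no such $M$. For each $M$ there is then a solution $y_M$, with $\epsilon_M$ as small as we wish, that has a good index followed by $M$ bad ones. Let $i$ be the first such index, and shift time so that $t_i=0$. Take $\epsilon_M\to0$ fast enough. By Gronwall's inequality, $y_M$ is within $1/M$ of $C$ up to time $t_{i+M}$, and within $1/M$ of $K$ at every $t_j$ with $j\le i+M$.

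Along a subsequence, each time $t_{i+j}\in h\mathbb Z$ is eventually constant, and $(y_M,\sigma_M)$ converges to a trajectory $\gamma$. Either $\gamma$ is defined on $\mathbb R$, or it is defined on a half-line and starts in $X$. It lies in $\overline K$ at all the limiting times. It lies outside $K$ at the positive ones, because $K$ is open and those indices are bad. This excludes a start in $X\subset\Omega$, so $\gamma\in\mathcal E$.

Let $b$ be the limiting value of $t_{i+1}$. Let $x_M$ be the undisturbed solution with signal $\sigma_M$ and $x_M(0)=y_M(0)\in K$. Variation of constants and (7) give
$$y_M(b)-x_M(b)=\epsilon_Mz_M,\qquad |z_M|=O(1),\qquad\langle\lambda_\gamma(b),z_M\rangle\le-\alpha_0+o(1).$$
By (6), $y_M(b)\in K$ for large $M$. Thus $i+1$ is good, a contradiction. ∎

### D. Proof of Theorem 1

By Claims 1 and 2, the libraries that are not regular form a thin set. Suppose that a regular library violates the conclusion of the theorem for some data. The violation persists when we:

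- enlarge $X$ to a finite union of closed rational balls in $\Omega$;
- shrink $V$ to a finite union of open rational balls containing $C$;
- decrease $\tau$ to a rational number greater than $\tau_0$.

Lemma 4 then supplies $v,\beta,\epsilon_0$. There are only countably many such tuples $(X,V,\tau,v,\beta,\epsilon_0)$.

Fix one tuple. Let $\mathcal F$ be the set of libraries that satisfy the conclusion of Lemma 4 with these data, but have $\mathcal R_\delta(X,\tau)\not\subset V$ for every $\delta>0$. If $v=0$, then $\mathcal F$ is empty. Otherwise, it suffices to show that $\overline{\mathcal F}$ meets each line parallel to $v$ in a discrete set.

Suppose that $\Gamma$ and $\Gamma+\epsilon v$ both lie in $\overline{\mathcal F}$, with $0<\epsilon\le\epsilon_0$. Choose $\Gamma',\Gamma''\in\mathcal F$ so close to them that
$$|G(\Gamma_p''-\Gamma_p'-\epsilon v_p)|\le\beta\epsilon/2\quad\text{on }\overline V\text{ for all }p .$$
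While it stays in $\overline V$, a solution for $\Gamma''$ with disturbance at most $\beta\epsilon/2$ is a solution for $\Gamma'+\epsilon v$ with disturbance at most $\beta\epsilon$. If it starts in $X$ with a signal in $\Sigma(\tau)$, it therefore never leaves $V$. This contradicts $\Gamma''\in\mathcal F$. ∎

### E. Proofs of Claims 1 and 2

We use three observations.

**(T1) Counting equations.** Let $\mathcal M$ be a manifold of dimension $a$, and let $\mathcal Z\subset\mathcal U\times\mathcal M$. Suppose that, near each of its points, $\mathcal Z$ satisfies $b>a$ scalar equations whose joint differential at that point is onto. Suppose also that the equations are $C^1$ with respect to the $C^3$ norm of the library on some ball. Then the projection of $\mathcal Z$ to $\mathcal U$ is thin.

Indeed, polynomials are dense, so the differential is already onto along $E\times\mathcal M$ for a finite-dimensional polynomial space $E$. This persists on a neighborhood $\mathcal W\times\mathcal M_0$, with $\mathcal W$ closed and $\mathcal M_0$ compact. The solutions in this neighborhood have a closed projection. Over each $\Gamma+E$, they lie in a $C^1$ manifold of dimension $\dim E+a-b$. Countably many such neighborhoods cover $\mathcal Z$.

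All the equations below are built from finite-time flows and their Jacobians, so they have the required regularity.

**(T2) Variations produced by feedback.** Mark finitely many points on the $p$-arcs of a tame family. At each of them prescribe the 1-jet of a vector field $W$, subject only to $[f_p,W]\in\operatorname{im}G$ at that point. Then there are a field $W$ with these jets and a smooth $v_p$ such that $Gv_p=[f_p,W]$ near the $p$-arcs.

To see this, note that the components of the union of the $p$-arcs are disjoint compact orbit segments. Around each, take flow-box coordinates $(s,y)$, with $f_p=\partial_s$ and the segment in $\{y=0\}$. The equation becomes $\partial_sW=Gv_p$.

Let $s_1<s_2<\cdots$ be the marked positions. Choose $v_p$ with the required values there, and choose $W(s_1,\cdot)$ with the required jet. By (2), the columns of $G(s,0)$ span $\mathbb R^n$ as $s$ ranges over any subinterval. A term $a_0(s)$ supported in $(s_i,s_{i+1})$ can therefore be added to $v_p$ to correct $W(s_{i+1},0)$. A term $a_1(s)y$ supported there then corrects $\partial_yW(s_{i+1},0)$. Proceed along the segment, and cut off away from it.

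To first order in $\epsilon$, replacing $\Gamma_p$ by $\Gamma_p+\epsilon v_p$ conjugates the flow of $f_p$ by $\mathrm{id}+\epsilon W$. Thus the endpoint and the Jacobian of an arc vary only through the jets of $W$ at its two ends, however the arcs overlap.

**(T3) Parallel velocities.** Let $p\ne q$, let $f_p(x)$ and $f_q(x)$ be nonzero and parallel, and let $1\le j\le\min(2,n-1)$. Consider the nearby pairs of a library and a point for which these velocities remain parallel, and for which the point has the same status with respect to the condition $F\in\operatorname{im}G$. These pairs satisfy $j$ equations whose differential with respect to $(\Gamma_p(x),x)$ is onto.

Suppose first that $\operatorname{im}G(x)$ has dimension at least $j$ modulo $f_p(x)$. Choose a linear map $\pi:\mathbb R^n\to\mathbb R^j$ that kills $f_p(x)$ and maps $\operatorname{im}G(x)$ onto $\mathbb R^j$. Choose a linear form $\mu$ with $\mu(f_q(x))\ne0$. The equations
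$$\mu(f_q)\,\pi f_p-\mu(f_p)\,\pi f_q=0$$
have surjective differential in $\Gamma_p(x)$.

The only other case is $j=m=2$, $n\ge3$ and $f_p(x)\in\operatorname{im}G(x)$. Then $F(x)\in\operatorname{im}G(x)$. Use one equation as above, together with a local equation of the hypersurface in Assumption 1(b).

*Proof of Claim 1.* Set $c=2$ in case (a) and $c=1$ in case (b). Let $x_0$ be the initial state, and let $x_1,\dots,x_\ell$ be the successive switching points. The unknowns are $x_0$, the initial values of $c$ independent multipliers $\lambda^i$, and the durations $t_1,\dots,t_\ell$ of the first $\ell$ arcs. There are $(c+1)n+\ell$ of them.

Call $x_k$ *new* if it differs from $x_0,\dots,x_{k-1}$. The number $D$ of new points is at least $3n+1$. Fix the sequence of modes, the pattern of coincidences, the rational durations, and the cases of (T3) that occur. There are countably many choices. At step $k$, where the mode changes from $p$ to $q$, impose the following equations.

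1. If $x_k$ is new and $f_p(x_k),f_q(x_k)$ are independent, impose $\langle\lambda^i,f_q(x_k)\rangle=0$ for $i=1,\dots,c$. If $x_k$ is new and they are parallel, impose the $c$ equations of (T3).
2. In case (a), if $x_k$ is not new, choose $j<k$ with $x_k=x_j$. Impose the component of this equality in the direction of the reference velocity $f_p(x_k)$.
3. In case (b), if $t_k$ is one of the rational durations, impose its value.

We show that the differential is onto. For each $k$, we exhibit variations that leave the equations of earlier steps unchanged and act surjectively on those of step $k$. For items 2 and 3, vary $t_k$.

For item 1, use (T2) in mode $p$, with zero jets at all endpoints of $p$-arcs other than $x_k$. Since $x_k$ is new, the earlier equations are unchanged to first order. The durations are unchanged as well.

In the independent case, take $W(x_k)=0$ and $DW(x_k)=A$, with $Af_p=0$ and $Af_q$ arbitrary. The equations vary by $-\langle\lambda^i,Af_q\rangle$, which gives all of $\mathbb R^c$. In the parallel case, the jet at $x_k$ produces arbitrary variations of $x_k$ and of $\Gamma_p(x_k)$, so (T3) applies.

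In case (a) there are $2D+(\ell-D)>3n+\ell$ equations. In case (b) there are at least $D+\ell-(n-1)>2n+\ell$. In both cases (T1) completes the proof. ∎

*Proof of Claim 2.* Fix the combinatorial type of the network, including the cases of (T3). Let it have $I$ ports, $J$ junctions and $R$ tracks. We have $I\ge2J$, $I\ge2R$ and $1\le c\le n-1$. Put
$$c'=\min(c,2),\qquad e=(n-1)+c(n-1-c)\ge1 .$$
The unknowns are the pairs $(x,U)$ at the junctions. Each pair has $n+c(n-c)=e+c+1$ coordinates.

*Junction equations.* At each junction, choose two ports $(x,p)$ and $(x,q)$. If their velocities are independent, the conditions $f_p,f_q\in U$ give $2c$ equations with surjective differential in $U$, and we keep $c+c'$ of them. If the velocities are parallel, we use the $c$ equations $f_q\in U$ and the $c'$ equations of (T3). Different junctions have different ports. Hence these equations have jointly surjective differential with respect to the unknowns and the values of the feedback at the ports.

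*Track equations.* Each track lies in one of the flow boxes of (T2). Choose a base port on it. For every other port, consider the holonomy between the sections $\{s=\text{const}\}$ through the two ports. Require that it match their $y$-coordinates and their subspaces $U\cap\{ds=0\}$. This gives $e$ equations for each of the $I-R$ ports that are not base ports.

In (T2), prescribe $\partial_sW=0$ at all ports and zero jets at the base ports. Prescribe arbitrary $W$ and $\partial_yW$ at the other ports. These variations leave the feedback values at the ports fixed, and so do not affect the junction equations. They act surjectively on the track equations. The full differential is therefore onto.

The number of equations minus the number of unknowns is
$$J(c+c')+e(I-R)-J(e+c+1)=e(I-J-R)+J(c'-1).$$
This is positive unless $c=1$ and $I=2J=2R$. By (T1), all other types occur only for a thin set of libraries. ∎
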